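\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Lost}{\mathrm{Lost}}
\newcommand{\Spur}{\mathrm{Spur}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{Symbolic transfer entropy equals transfer entropy up to a sharp logarithmic total error for arbitrary bivariate finite-alphabet processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Symbolic transfer entropy} measures the information flow between two processes from the orderings of their values. Haruna and Nakajima showed that its rate equals the transfer entropy rate for finite-alphabet stationary ergodic Markov processes, and later for hidden Markov processes with an irreducible internal chain. We compare its rank-vector version with the transfer entropy for an arbitrary target process on $n\ge2$ letters and an arbitrary source process on $m\ge2$ letters, with no stationarity, ergodicity or Markov assumption. Summed over the pattern lengths below $N$, where $N\ge2(n+m)$, the transfer entropy lost by passing to orderings is $(n+m-3)\log\frac{N}{n+m}+O(n+m)$ in the worst case. The spurious transfer entropy created is $(n-1)\log\frac Nn+O(n)$ in the worst case. We also prove that, for every finite-alphabet pair, the differences between the local transfer entropies and their symbolic analogues form an almost surely convergent series. If the target is stationary, the error at a single length tends to zero.
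\end{abstract}

\section{\label{sec1}Introduction}
A basic task in the analysis of coupled systems is to measure how much one component helps to predict another. The \textit{transfer entropy} of Schreiber \cite{Schreiber} does this by the information that the past of a source carries about the next value of a target, given the past of the target. Its sum over time is a delayed form of the directed information \cite{Massey,Amblard}, which is meaningful also for processes that are not stationary.

The \textit{permutation entropy} of Bandt and Pompe \cite{BP} replaces a block of values by the permutation that sorts it. For finite-alphabet stationary processes this replacement preserves the entropy rate \cite{AKK,Amigo,HN11}. The same replacement leads to the \textit{symbolic transfer entropy} of Staniek and Lehnertz \cite{SL} and to the \textit{transfer entropy on rank vectors} of Kugiumtzis \cite{Kug}. Following \cite{HNmain}, we work mainly with the latter and call it symbolic transfer entropy.

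Haruna and Nakajima \cite{HNmain} proved that the transfer entropy rate and the symbolic transfer entropy rate coincide for bivariate finite-alphabet stationary ergodic Markov processes. In \cite{HNhmm} they extended this to stationary finite-state hidden Markov processes with an irreducible internal chain, for both symbolic versions and for every prediction horizon. This is the strongest published form of the equality that we know. Both proofs use that every letter appears with probability exponentially close to one, and their error bounds depend on the model. For general stationary ergodic processes, the same authors recovered the transfer entropy rate by changing the symbolic quantity: one either passes through hidden Markov approximations or adds the equalities between letters to the patterns \cite{HNst}.

Here we drop all assumptions on the law of the process and determine how large the error can be. Let the target have $n$ letters and the source $m$ letters. For fixed $n$ and $m$, the orderings can lose a total of $(n+m-3)\log N+O(1)$ bits of transfer entropy over the first $N$ steps, and they can create a total of $(n-1)\log N+O(1)$ bits. Both amounts are the exact worst case, and the estimates are uniform in the alphabet sizes (Theorem \ref{thm1}). Hence the time averages of the two quantities agree asymptotically for every finite-alphabet process. For growing alphabets they agree uniformly if and only if $n+m=o(N)$. Along almost every path of a fixed finite-alphabet process, the total error even converges (Theorem \ref{thm2}). From this we deduce the equality of \cite{HNmain}, without averaging over lengths, for all finite-alphabet stationary processes.

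Our method is to supply a short \textit{key} from which the values can be decoded from the ranks in real time. The entropy of the key bounds the total error. The decoding builds on an observation of Amig\'o, Kennel and Kocarev \cite{AKK}: given the past values, a letter that has already occurred is identified by its rank. The entropy estimate refines a lemma of Permuter, Weissman and Goldsmith \cite{PWG} on conditioning directed information.

Section \ref{sec2} fixes the notation and collects some facts about ranks. Section \ref{sec3} determines the worst-case errors. Section \ref{sec4} studies the convergence for a fixed process and treats the other symbolic versions. Section \ref{sec5} contains final remarks.

\section{\label{sec2}Definitions and Preliminaries}
Let $n,m\ge2$ and $A_n=\{1,\dots,n\}$. A \textit{process} $(\bX,\bY)$ is any sequence of random variables $(X_i,Y_i)$, $i\ge1$, with values in $A_n\times A_m$. We write $X_i^j=(X_i,\dots,X_j)$ and $X^L=X_1^L$. Logarithms have base $2$, $h_2$ is the binary entropy function, $\mathbf 1[\cdot]$ is an indicator, and $u^+=\max(u,0)$.

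Given a word $x^L$, sort its positions by increasing value, putting the earlier position first in case of a tie. The resulting order is the \textit{permutation type} of $x^L$. The \textit{rank}
\[
r_i=\#\{j\le i : x_j\le x_i\}
\]
is the place of $i$ among $1,\dots,i$ in this order. Thus $r^L$ and the permutation type determine each other. We denote the ranks of $\bX$ and $\bY$ by $R_i$ and $S_i$. We shall use four facts.
\begin{itemize}
\item[(R1)] The word $x^L$ is nondecreasing if and only if $r_i=i$ for all $i\le L$.
\item[(R2)] The pair $(x^L,r_{L+1})$ determines which letters of $x^L$ are at most $x_{L+1}$. It therefore determines $x_{L+1}$ if this letter is known to occur in $x^L$.
\item[(R3)] Let $j$ be the last position before $i$ with $x_j=x_i$. For every $k\le j$, the position $i$ immediately follows $j$ in the sorted order of $k,\dots,i$.
\item[(R4)] Suppose that, for every $a<n$, some occurrence of $a+1$ in $x^L$ precedes some occurrence of $a$. Then no other word in $A_n^L$ has the same ranks.
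\end{itemize}
The first three are immediate from the definitions. The fourth is part of the duality between values and orderings \cite[Theorem 9]{HN11}, and we need it only for examples.

The \textit{transfer entropy} and the \textit{symbolic transfer entropy} from $\bY$ to $\bX$ at length $L$ are
\[
t_L=I(X_{L+1};Y^L\mid X^L),\qquad t_L^*=I(R_{L+1};S^L\mid R^L).
\]
We measure their difference by the \textit{lost} and the \textit{spurious} transfer entropy,
\[
\Lost_N=\sum_{L=1}^{N-1}(t_L-t_L^*)^+,\qquad \Spur_N=\sum_{L=1}^{N-1}(t_L^*-t_L)^+ .
\]
Their sum is $\sum_{L<N}|t_L-t_L^*|$, so errors at different lengths are not allowed to cancel.

For a stationary process, the rates compared in \cite{HNmain} are
\begin{align*}
t(\bX|\bY)&=\lim_{L\to\infty}\frac{H(X^L)}{L}-\lim_{L\to\infty}H(X_{L+1}\mid X^L,Y^L),\\
t^*(\bX|\bY)&=\lim_{L\to\infty}\frac{H(R^L)}{L}-\lim_{L\to\infty}H(R_{L+1}\mid R^L,S^L).
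\end{align*}
The first always exists and equals $\lim_L t_L$. The second is defined when its limits exist.

\section{\label{sec3}Main Result}
This section is devoted to the following theorem.

\begin{theorem}\label{thm1}
For every process $(\bX,\bY)$ over $A_n\times A_m$ and every $N\ge2$,
\begin{align}
\Lost_N&\le\log\binom{2N+n+m-2}{n+m-3}+2(n+m-1),\label{eq:lost}\\
\Spur_N&\le\log\binom{N+n-1}{n-1}+2(n-1).\label{eq:spur}
\end{align}
If $N\ge2(n+m)$, the suprema over all such processes satisfy
\begin{align}
\sup\Lost_N&=(n+m-3)\log\frac{N}{n+m}+O(n+m),\label{eq:suplost}\\
\sup\Spur_N&=(n-1)\log\frac Nn+O(n),\label{eq:supspur}
\end{align}
with absolute implied constants.
\end{theorem}

We prepare the proof with one lemma on entropies and two on words. Fix $N\ge2$. A \textit{history} is a sequence $U=(U^0,\dots,U^N)$ of finitely valued random variables such that $U^0$ is constant and $U^L$ is a function of $U^{L+1}$. The prefixes $X^L,Y^L,R^L,S^L$ form histories, denoted by $X,Y,R,S$. For two histories, let $T(U|V)$ be the sequence
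\[
T_L(U|V)=I(U^{L+1};V^L\mid U^L),\qquad 0\le L<N .
\]
Its term with $L=0$ vanishes. For $L\ge1$ we have $T_L(X|Y)=t_L$ and $T_L(R|S)=t_L^*$. We write $T(U|V;Z)$ when a random variable $Z$ is added to the conditioning.

A finitely valued random variable $W$ is a \textit{key for $U$ over a history $\bar U$} if, for every $L$, $\bar U^L$ is a function of $U^L$ and $U^L$ is a function of $(\bar U^L,W)$. The key may depend on the future.

For two sequences, write
\[
f\preceq_w g\quad\text{if}\quad\sum_{L=0}^{N-1}(f_L-g_L)^+\le w .
\]
Note that $f\preceq_w g\preceq_{w'}g'$ implies $f\preceq_{w+w'}g'$. Part (iii) of the next lemma is a termwise form of \cite[Lemma 5]{PWG}.

\begin{lemma}\label{lem1}
Let $U$ and $V$ be histories.
\begin{itemize}
\item[(i)] If $W$ is a key for $V$ over $\bar V$, then
$T(U|\bar V)\preceq_0 T(U|V)\preceq_{H(W)}T(U|\bar V)$.
\item[(ii)] If $W$ is a key for $U$ over $\bar U$, then
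$T(U|V)\preceq_{H(W)}T(\bar U|V)\preceq_{H(W)}T(U|V)$.
\item[(iii)] For every finitely valued $Z$,
$T(U|V)\preceq_{H(Z)}T(U|V;Z)\preceq_{H(Z)}T(U|V)$.
\end{itemize}
\end{lemma}

\textit{Proof.}
All sums run over $0\le L<N$. For any $W$ and any two histories, the chain rule gives
\begin{equation}\label{eq:tel}
\sum_L I(W;U^{L+1}\mid U^L,V^L)\le\sum_L I(W;U^{L+1},V^{L+1}\mid U^L,V^L)\le H(W).
\end{equation}

(i) We have
\[
T_L(U|V)-T_L(U|\bar V)=I(U^{L+1};V^L\mid U^L,\bar V^L).
\]
This lies between $0$ and $I(U^{L+1};W\mid U^L,\bar V^L)$, and (\ref{eq:tel}) applies.

(ii) Put
\[
a_L(V)=H(U^{L+1}\mid\bar U^{L+1},U^L,V^L),\qquad b_L(V)=I(\bar U^{L+1};U^L\mid\bar U^L,V^L),
\]
and let $a_L,b_L$ be the same quantities for a constant history $V$. By the chain rule,
\begin{align}
a_L(V)-b_L(V)&=H(U^{L+1}\mid U^L,V^L)-H(\bar U^{L+1}\mid\bar U^L,V^L)\label{eq:ab}\\
&=H(U^{L+1}\mid\bar U^{L+1},V^L)-H(U^L\mid\bar U^L,V^L).\nonumber
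\end{align}
The last line is at least $\Delta_{L+1}-\Delta_L$, where $\Delta_L=H(U^L\mid\bar U^L,V^L)$. Since $\Delta_0=0$, it follows that
\begin{equation}\label{eq:ba}
\sum_L b_L(V)\le\sum_L a_L(V).
\end{equation}
Because $W$ is a key,
\[
a_L=I(W;U^{L+1}\mid\bar U^{L+1},U^L)\le I(W;U^{L+1}\mid U^L).
\]
Thus $\sum_L a_L\le H(W)$ by (\ref{eq:tel}). Now use (\ref{eq:ab}) with and without $V$ to obtain
\[
T_L(U|V)-T_L(\bar U|V)=\bigl[a_L-a_L(V)+b_L(V)\bigr]-b_L .
\]
Both the bracket and $b_L$ are nonnegative, since $a_L\ge a_L(V)$. By (\ref{eq:ba}), each of them has sum at most $\sum_La_L\le H(W)$. This proves both relations.

(iii) Expanding $I(U^{L+1};V^L,Z\mid U^L)$ in two ways gives
\[
T_L(U|V;Z)-T_L(U|V)=I(Z;U^{L+1}\mid U^L,V^L)-I(Z;U^{L+1}\mid U^L).
\]
Apply (\ref{eq:tel}) to each of the two terms.
\eop

We next construct keys for values over ranks. Put
\[
w_n=2(n-1)+\log\binom{N+n-1}{n-1},\qquad
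\hat w_n=2(n-1)+\log\binom{N+n-1}{n-2}.
\]

\begin{lemma}\label{lem2}
There is a function of $X^N$ with at most $2^{w_n}$ values which is a key for $X$ over $R$, whatever the law of $\bX$.
\end{lemma}

\textit{Proof.}
Given $x^N$, let $B$ be its set of letters and $k=|B|$. Let $F\subset\{2,\dots,N\}$ be the set of times after $1$ at which a letter occurs for the first time, so that $|F|=k-1$. Let $\Gamma$ be the binary search tree of $x^N$. Its root is $x_1$, and its left and right subtrees are, recursively, the trees of the subwords formed by the letters smaller and larger than $x_1$. The vertex set of $\Gamma$ is $B$, and the ancestors of a letter make their first appearances before that letter does. The key is $(B,\Gamma,F)$.

We decode by induction on $L$. The letter $x_1$ is the root. Suppose that $x^L$ is known and $r_{L+1}$ is given. If $L+1\notin F$, then (R2) gives $x_{L+1}$. If $L+1\in F$, then (R2) tells us how the new letter $x_{L+1}$ compares with each letter of $x^L$. We descend from the root as these comparisons direct. All ancestors of $x_{L+1}$ occur in $x^L$, so the first vertex reached that does not occur in $x^L$ is $x_{L+1}$.

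The number of binary search trees on a given set of size $k$ is the $k$th Catalan number, which is at most $4^{k-1}$. By Vandermonde's identity, the number of keys is at most
\[
4^{n-1}\sum_{k\ge1}\binom nk\binom{N-1}{k-1}=4^{n-1}\binom{N+n-1}{n-1}.
\]
\eop

These two lemmas would give (\ref{eq:lost}) with the coefficient $n+m-2$ in front of $\log N$. To reach the optimal coefficient, we show that the first decrease in a word discloses one element of $F$. Let $\theta_X$ be the first $i\in\{2,\dots,N\}$ with $X_i<X_{i-1}$, and put $\theta_X=N+1$ if there is none. Define a history $\hat X$ by
\[
\hat X^L=\begin{cases}* & \text{if }L<\theta_X,\\ X^L&\text{if }L\ge\theta_X,\end{cases}
\]
where $*$ is a dummy symbol. Define $\theta_Y$ and $\hat Y$ in the same way.

\begin{lemma}\label{lem3}
There is a function of $X^N$ with at most $2^{\hat w_n}$ values which is a key for $\hat X$ over $R$, whatever the law of $\bX$.
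\end{lemma}

\textit{Proof.}
By (R1), $R^L$ is a function of $\hat X^L$, and $R^L$ shows whether $\hat X^L=*$. Consider a word $x^N$ whose first decrease is at time $\theta\le N$. Put $\rho=\theta$ if $r_\theta=1$, and $\rho=r_\theta$ otherwise.

We claim that $\rho\in F$. If $r_\theta=1$, then $x_\theta$ is smaller than all earlier letters, so it is new. Otherwise, exactly the first $\rho-1$ letters of the nondecreasing word $x^{\theta-1}$ are at most $x_\theta$, and $\rho\le\theta-1$ because $x_{\theta-1}>x_\theta$. Hence $x_{\rho-1}\le x_\theta<x_\rho$, and $x_\rho$ is new.

Assign to this word the key $(B,\Gamma,F\setminus\{\rho\})$. For $L\ge\theta$, the ranks $r^L$ determine $\theta$ and $\rho$. With the key they determine $F$, and then $x^L$ as in Lemma \ref{lem2}. Nondecreasing words need no decoding, and we assign to them the key of $21\cdots1$. The number of keys is at most
\[
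4^{n-1}\sum_{k\ge2}\binom nk\binom{N-1}{k-2}=4^{n-1}\binom{N+n-1}{n-2}.
\]
\eop

\textit{Proof of Theorem \ref{thm1}.}
First, Lemmas \ref{lem1} and \ref{lem2} give
\[
T(R|S)\preceq_0T(R|Y)\preceq_{w_n}T(X|Y),
\]
which is (\ref{eq:spur}).

Second, we prove (\ref{eq:lost}), starting with two special cases. Suppose that $\theta_Y<\theta_X$ almost surely. We have
\[
T_L(R|Y)-T_L(R|\hat Y)=I(R_{L+1};Y^L\mid R^L,\hat Y^L).
\]
If $\hat Y^L\ne*$, the conditioning determines $Y^L$. If $\hat Y^L=*$, then $L+1\le\theta_Y<\theta_X$, so $R_{L+1}=L+1$. The difference is therefore zero, and the three lemmas give
\begin{equation}\label{eq:case1}
T(X|Y)\preceq_{w_n}T(R|Y)=T(R|\hat Y)\preceq_{\hat w_m}T(R|S).
\end{equation}

Suppose instead that $\theta_X\le\theta_Y$ almost surely. On the event $\{\hat X^L=*\}$ we have $L<\theta_Y$, so $S^L$ is constant. This event thus contributes nothing to $T_L(X|S)$ or to $T_L(\hat X|S)$. On its complement, $\hat X^L=X^L$ and $\hat X^{L+1}=X^{L+1}$, so the contributions agree. Consequently,
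\begin{equation}\label{eq:case2}
T(X|Y)\preceq_{w_m}T(X|S)=T(\hat X|S)\preceq_{\hat w_n}T(R|S).
\end{equation}

For a general process, let $Z=\mathbf 1[\theta_Y<\theta_X]$ and $w=\max(w_n+\hat w_m,\,w_m+\hat w_n)$. The conditional law given each value of $Z$ satisfies (\ref{eq:case1}) or (\ref{eq:case2}). The convexity of $u\mapsto u^+$ and Lemma \ref{lem1}(iii) then give
\[
T(X|Y)\preceq_1T(X|Y;Z)\preceq_wT(R|S;Z)\preceq_1T(R|S).
\]
Hence $\Lost_N\le w+2$. Since $\binom ab\binom cd\le\binom{a+c}{b+d}$, this proves (\ref{eq:lost}).

From now on put $s=n+m$ and assume $N\ge2s$. We have $s-3\ge s/4$ and $n-1\ge n/2$. By $\binom ab\le(ea/b)^b$, the binomial coefficients in (\ref{eq:lost}) and (\ref{eq:spur}) are at most $(12eN/s)^{s-3}$ and $(4eN/n)^{n-1}$. This gives the upper bounds in (\ref{eq:suplost}) and (\ref{eq:supspur}). For the lower bounds we use $\binom ab\ge(a/b)^b$ and define processes up to time $N$.

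Third, we construct a process that loses all its transfer entropy. Let $M=\lfloor N/2\rfloor$. Choose independently and uniformly a set $J\subset\{2,\dots,M-1\}$ of size $m-1$ and a set $J'\subset\{M+1,\dots,N-1\}$ of size $n-2$. Put
\[
(X_i,Y_i)=\begin{cases}
\bigl(1+\mathbf 1[i-1\in J],\ 1+|J\cap[1,i]|\bigr)& \text{if }i\le M,\\[2pt]
\bigl(2+|J'\cap[1,i-1]|,\ 1+\mathbf 1[i\in J']\bigr)&\text{if }i>M.
\end{cases}
\]
For $L\le M$ the ranks $S^L$ are constant, and for $L\ge M$ we have $R_{L+1}=L+1$. Hence $t_L^*=0$ for all $L<N$. On the other hand, $X_{L+1}$ is a function of $Y^L$, so $t_L=H(X_{L+1}\mid X^L)$. Since $X_1=1$ and $X^N$ determines $(J,J')$,
\begin{equation}\label{eq:exlost}
\sum_{L<N}t_L=\log\binom{M-2}{m-1}+\log\binom{N-M-1}{n-2}\ge(s-3)\log\frac{N}{5s}.
\end{equation}
Here we used $N-M-1\ge M-2\ge N/5$, which holds for $N\ge8$. This proves (\ref{eq:suplost}).

Finally, we construct a process whose symbolic transfer entropy is entirely spurious. Let $M=N-n+1$, and choose uniformly a set $J\subset\{2,\dots,M-1\}$ of size $n-1$. Put
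\begin{equation}\label{eq:exspur}
X_i=\begin{cases}1+|J\cap[1,i]|&\text{if }i\le M,\\ n-(i-M)&\text{if }M<i\le N,\end{cases}
\qquad Y_i=1+\mathbf 1[i\in J].
\end{equation}
We have $Y_i=2$ exactly when $i\ge2$ and $X_i>X_{i-1}$. Thus $Y^L$ is a function of $X^L$, and $t_L=0$. The ranks $R^M$ are constant, while $R_{M+1},\dots,R_N$ list the elements of $J$ in decreasing order. The binary word $Y^M$ contains a $2$ and ends in $1$, so $S^M$ determines $J$ by (R4). Therefore
\[
\sum_{L<N}t_L^*=H(R^N)=\log\binom{N-n-1}{n-1}\ge(n-1)\log\frac{N}{2n},
\]
which proves (\ref{eq:supspur}).
\eop

\begin{corollary}\label{cor1}
Let $d(N,n,m)$ be the supremum of $\frac1N\bigl|\sum_{L<N}(t_L-t_L^*)\bigr|$ over all processes over $A_n\times A_m$. For fixed $n$ and $m$,
\[
d(N,n,m)=\frac{(n+m-3)\log N+O(1)}{N}.
\]
If $n$ and $m$ depend on $N$, then $d(N,n,m)\to0$ if and only if $n+m=o(N)$.
\end{corollary}

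\textit{Proof.}
The absolute value of the sum is at most $\max(\Lost_N,\Spur_N)$, and $n-1\le n+m-3$. Theorem \ref{thm1} and (\ref{eq:exlost}) thus give the first claim and the sufficiency in the second. Conversely, suppose that $n+m\ge cN$ for infinitely many $N$, where $0<c\le1/10$. For large such $N$, apply (\ref{eq:exlost}) to subalphabets of total size $\lfloor cN\rfloor$. This gives $d(N,n,m)\ge(\lfloor cN\rfloor-3)/N$.
\eop

The examples above are not stationary. The coefficient $n-1$ is nevertheless optimal already in the class considered in \cite{HNmain}.

\begin{proposition}\label{pro1}
Fix $n\ge2$. There are stationary ergodic Markov processes over $A_n\times A_2$, one for each $N$, with $t_L=0$ for all $L$ and $\Spur_N=(n-1+o(1))\log N$.
\end{proposition}

\textit{Proof.}
By (\ref{eq:spur}), only a lower bound is needed. Fix $0<\epsilon<1$ and $K\ge1$, and let $N>4K$. The constants in $O(1)$ may depend on $n,\epsilon,K$. Let $(X_i)_{i\in\mathbb Z}$ be the stationary chain on $A_n$ that moves up by one with probability $\epsilon K/N$ and down by one with probability $K/N$, when these moves are possible, and otherwise stays. Put $Y_i=1+\mathbf 1[X_i>X_{i-1}]$. The pair is a stationary Markov chain, irreducible on its support. Since $Y^L$ is a function of $X_0^L$ and $\bX$ is Markov, $t_L=0$.

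The stationary weights are proportional to $\epsilon^{x-1}$, so $\Pr(X_1=1)\ge1-\epsilon$. By Lemma \ref{lem1}(iii), $\Spur_N\ge(1-\epsilon)\Sigma-1$, where
\[
\Sigma=H(X^N)-H(X^N\mid R^N)-\sum_{L=1}^{N-1}H(R_{L+1}\mid R^L,S^L)
\]
is computed conditionally on $X_1=1$. We work under this conditional law and estimate the three terms.

Call a move a \textit{record} if it leads to a state not visited since time $1$. Let $u_L$ be the probability of a move from time $L$ to $L+1$, and $v_L$ the probability of a move that is not a record. Each move has conditional probability at most $K/N$, and $\sum_{L<N}u_L\le2K$. Hence
\[
H(X^N)\ge\sum_{L<N}u_L\log N-O(1).
\]

The expected duration of a trip from $1$ to $n$ and back is $cN/K$, where $c$ depends only on $n$ and $\epsilon$. By Markov's inequality, the trip is completed by time $N$ with probability at least $1-c/K$. In that case there are $n-1$ records and (R4) applies. Using Lemma \ref{lem2} in the opposite case, we get
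\[
\sum_{L<N}(u_L-v_L)\ge(n-1)\Bigl(1-\frac cK\Bigr),\qquad H(X^N\mid R^N)\le1+\frac cKw_n .
\]

If the chain stays or makes a record, then $R_{L+1}=R_L+1$. If it moves down, then $R_{L+1}\le R_L$. As $Y^L$ marks the upward moves, $(R^L,Y^L)$ determines $X^L$. Also, by (R1) and (R4), $S^L$ determines $Y^L$ when it is known that $Y_L=1$. Let $Z_L=0$ if the step from $L$ to $L+1$ is a stay or a record. Otherwise let $Z_L=X_{L+1}-X_L$ if $Y_L=1$, and $Z_L=2$ if $Y_L=2$. Then $(R^L,S^L,Z_L)$ determines $R_{L+1}$ unless $Z_L=2$. This exception requires two consecutive moves and has probability at most $(2K/N)^2$. We bound $H(Z_L)$ by the cross entropy with the law giving mass $1/N$ to each nonzero value, and obtain
\[
H(R_{L+1}\mid R^L,S^L)\le v_L\log N+\log\frac{N}{N-3}+\frac{4K^2}{N^2}\log N .
\]

Altogether, $\Sigma\ge(n-1)(1-2c/K)\log N-O(1)$. Let $N\to\infty$, then $K\to\infty$, then $\epsilon\to0$, and take a diagonal sequence.
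\eop

\section{\label{sec4}On the convergence for a fixed process}
The extremal processes of Section \ref{sec3} depend on $N$. We now fix one process and let the length grow. The \textit{local transfer entropy} \cite{Lizier} and its symbolic analogue \cite{NH}, taken here with the whole observed past, are the random variables
\[
\ell_L=\log\frac{p(X_{L+1}\mid X^L,Y^L)}{p(X_{L+1}\mid X^L)},\qquad
\ell_L^*=\log\frac{p(R_{L+1}\mid R^L,S^L)}{p(R_{L+1}\mid R^L)},
\]
where $p$ denotes conditional probability mass functions. Their means are $t_L$ and $t_L^*$.

\begin{theorem}\label{thm2}
Let $(\bX,\bY)$ be any process over $A_n\times A_m$.
\begin{itemize}
\item[(i)] The series $\sum_{L\ge1}(\ell_L-\ell_L^*)$ converges almost surely to a finite limit.
\item[(ii)] We have $\sum_{L<N}|t_L-t_L^*|=o(\log N)$ and $(t_L-t_L^*)^+\to0$.
\item[(iii)] If $\bX$ is stationary, then $\mathbb E|\ell_L-\ell_L^*|\to0$, and so $t_L-t_L^*\to0$. If $(\bX,\bY)$ is stationary, then $t^*(\bX|\bY)$ exists and equals $t(\bX|\bY)$.
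\end{itemize}
\end{theorem}

The proof uses a martingale argument of the kind that underlies the merging of opinions \cite{BD,KL}.

\begin{lemma}\label{lem4}
Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be finite $\sigma$-fields, let $\Pr(E)>0$, and put $Q_j=\Pr(E\mid\mathcal F_j)$. For any set $J$ of nonnegative integers, the series $\sum_{j\in J}\log(Q_{j+1}/Q_j)$ converges to a finite limit almost surely on $E$.
\end{lemma}

\textit{Proof.}
Under $\Pr(\,\cdot\mid E)$, every $Q_j$ is almost surely positive. By Bayes' formula, the conditional mean of $Q_j/Q_{j+1}$ given $\mathcal F_j$ under this law is $\Pr(Q_{j+1}>0\mid\mathcal F_j)\le1$. Thus
\[
\prod_{j<k,\ j\in J}\frac{Q_j}{Q_{j+1}}\qquad\text{and}\qquad\prod_{j<k,\ j\notin J}\frac{Q_j}{Q_{j+1}}
\]
are nonnegative supermartingales in $k$, and they converge almost surely to finite limits. Their product is $Q_0/Q_k\ge Q_0>0$, so neither limit is zero.
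\eop

\textit{Proof of Theorem \ref{thm2}.}
Put
\[
\xi_L=-\log p(X_{L+1}\mid X^L,Y^L),\qquad\xi_L^*=-\log p(R_{L+1}\mid R^L,S^L),
\]
and let $\eta_L,\eta_L^*$ be the same variables for a constant source. Then $\ell_L=\eta_L-\xi_L$ and $\ell_L^*=\eta_L^*-\xi_L^*$.

(i) Let $W$ list the first occurrence times of the $n$ letters in $\bX$ and of the $m$ letters in $\bY$, with the value $\infty$ for a letter that never occurs. As $W$ takes countably many values, it suffices to work on an event $E=\{W=w\}$ of positive probability. On $E$, the words $X^L$ and $R^L$ determine each other by (R2), and so do $Y^L$ and $S^L$. Hence, on $E$,
\[
p(X_{L+1}\mid X^L,Y^L,E)=p(R_{L+1}\mid R^L,S^L,E).
\]
Applying Bayes' formula to both sides gives
\[
\xi_L-\xi_L^*=\log\frac{\Pr(E\mid X^{L+1},Y^L)}{\Pr(E\mid X^L,Y^L)}-\log\frac{\Pr(E\mid R^{L+1},S^L)}{\Pr(E\mid R^L,S^L)}.
\]
Apply Lemma \ref{lem4} to the filtration that reveals $X_1,Y_1,X_2,Y_2,\dots$ one at a time, with $J$ the set of steps that reveal a letter of $\bX$. Do the same for the ranks. It follows that $\sum_L(\xi_L-\xi_L^*)$ converges almost surely. The case of a constant source gives the same for $\sum_L(\eta_L-\eta_L^*)$, and (i) follows.

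(ii) Let $W_N$ be obtained from $W$ by replacing each time $\sigma$ with $\min(\sigma,N+1)$. It is a key for $X$ over $R$ and for $Y$ over $S$. By Lemma \ref{lem1}, $\Lost_N+\Spur_N\le3H(W_N)$. For each of the $n+m$ times $\sigma$ and each $k<N$,
\[
H(\min(\sigma,N+1))\le\log(k+2)+\Pr(k<\sigma<\infty)\log N .
\]
Letting $N\to\infty$ and then $k\to\infty$ shows that $H(W_N)=o(\log N)$.

Next, $\ell_L\le\eta_L$ and $\Pr(\eta_L>u)\le n2^{-u}$. Moreover $\mathbb E\,2^{-\ell_L^*}\le1$, so $\Pr(-\ell_L^*>u)\le2^{-u}$. The variables $(\ell_L-\ell_L^*)^+$ are therefore uniformly integrable. They tend to zero almost surely by (i), so their means tend to zero. These means bound $(t_L-t_L^*)^+$.

(iii) We begin with a standard recurrence estimate in the spirit of Kac \cite{Kac}. Let $\nu_g$ be the probability that $X_g$ does not occur in $X^{g-1}$. By stationarity $\nu_g$ is nonincreasing, and $\sum_g\nu_g\le n$. Hence $\nu_g\le n/g$.

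For $g\le L$, the letter $X_{L+1}$ thus occurs among the preceding $g$ letters with probability at least $1-n/g$. In that case, by (R3), $R_{L+1}$ belongs to a set of at most $g$ values determined by $R^L$. For $g>L$, the whole range of $R_{L+1}$ is such a set. The values in this set with conditional probability below $2^{-u}$ have total conditional probability at most $g2^{-u}$. Taking $g=\lceil2^{u/2}\rceil$ for $u\ge0$, we get
\begin{equation}\label{eq:tail}
\Pr(\xi_L^*>u)\le\frac ng+g2^{-u}\le(n+2)2^{-u/2}.
\end{equation}
Also $\Pr(\xi_L>u)\le n2^{-u}$. So $\xi_L-\xi_L^*$ is uniformly integrable, and it tends to zero almost surely by the proof of (i). Hence $\mathbb E|\xi_L-\xi_L^*|\to0$, and likewise $\mathbb E|\eta_L-\eta_L^*|\to0$. This proves the first claim.

If the pair is stationary, then $H(X_{L+1}\mid X^L,Y^L)$ and $H(X_{L+1}\mid X^L)$ converge. We have just shown that $H(R_{L+1}\mid R^L,S^L)$ and $H(R_{L+1}\mid R^L)$ have the same respective limits. Taking Ces\`aro means of the latter sequence gives $t^*(\bX|\bY)=t(\bX|\bY)$.
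\eop

By (i), a law of large numbers, a central limit theorem or a law of the iterated logarithm with a diverging normalization holds for $\sum_{L<N}\ell_L^*$ exactly when it holds for $\sum_{L<N}\ell_L$, with the same constants. The next proposition shows that the order $o(\log N)$ in (ii) cannot be improved, and that (iii) fails without a hypothesis on the target.

\begin{proposition}\label{pro2}
Let $n=m=2$.
\begin{itemize}
\item[(i)] For every positive sequence $\epsilon_N\to0$, there is a stationary ergodic process with $\limsup_N\Spur_N/(\epsilon_N\log N)=\infty$.
\item[(ii)] There is a nonstationary process with $t_L=0$ for all $L$ and $\limsup_Lt_L^*=\infty$.
\end{itemize}
\end{proposition}

\textit{Proof.}
(i) Choose even integers $N_k$, $k\ge1$, with $N_{k+1}\ge8N_k$, $\log N_k\ge4^k$ and $\epsilon_{N_k}\le4^{-k}$. Take the stationary renewal process on $\mathbb Z$ whose gaps equal $N_k$ with probability proportional to $2^{-k}/N_k$. The mean gap is finite, and the process is ergodic. Put $Y_i=2$ at renewal times and $Y_i=1$ elsewhere, and let $X_i=\max(Y_{i-1},Y_i)$. Since $Y_i=2$ exactly when $X_i>X_{i-1}$, the word $Y^L$ is a function of $(X^L,Y_1)$. By (\ref{eq:tel}), $\sum_Lt_L\le H(Y_1)\le1$.

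For $L\ge3$, let $E_L$ be the event that $X^L$ is nondecreasing. It corresponds to a single value of $R^L$. On $E_L$, the word $X^L$ is $1\cdots111$, $1\cdots112$ or $1\cdots122$. In the first two cases $Y^L$ is nondecreasing and $R_{L+1}=L+1$. In the third case $Y^L$ is not nondecreasing and $R_{L+1}=L-1$. Thus $S^L$ determines $R_{L+1}$ on $E_L$, and
\[
t_L^*\ge p_L\log\frac{\Pr(E_L)}{p_L},
\]
where $p_L$ is the probability of the third case. That case means that $L-1$ is a renewal time preceded by a gap of length at least $L$, so
\[
p_L=\sum_{j:\,N_j\ge L}\frac{2^{-j}}{N_j}.
\]
Let $k\ge2$ and $N_{k-1}<L<N_k/2$. Then $2^{-k}/N_k\le p_L\le2^{1-k}/N_k$ and $\Pr(E_L)\ge\sum_{j\ge L+2}p_j\ge2^{-k-1}$. There are at least $N_k/4$ such $L$. Hence
\[
\Spur_{N_k}\ge2^{-k-2}\log(N_k/4)-1,
\]
and the choice of $N_k$ proves (i).

(ii) Let $N_k=2^{4^k}$. Choose $k\ge1$ with probability $2^{-k}$, run the process (\ref{eq:exspur}) with $n=2$ and $N=N_k$, and continue both components with the letter $1$. The word $Y^L$ is the same function of $X^L$ for every $k$, so $t_L=0$. Given $k$, the symbolic transfer entropy at length $N_k-1$ is $\log(N_k-3)$. Lemma \ref{lem1}(iii), applied to the indicator of this choice of $k$, gives $t^*_{N_k-1}\ge2^{-k}\log(N_k-3)-1\to\infty$.
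\eop

We finish with the other quantities treated in \cite{HNhmm}. Fix a horizon $\tau\ge1$. For $L\ge\tau$, let $\Pi_L$ be the permutation type of $X_{\tau+1}^{L+\tau}$, and put
\begin{gather*}
t_{\tau,L}=I(X^{L+\tau};Y^L\mid X^L),\\
t^*_{\tau,L}=I(R^{L+\tau};S^L\mid R^L),\qquad t^{**}_{\tau,L}=I(\Pi_L;S^L\mid R^L).
\end{gather*}
The last quantity is the original symbolic transfer entropy of \cite{SL}.

\begin{proposition}\label{pro3}
Let $\delta_L=|t_{\tau,L}-t^*_{\tau,L}|+|t^*_{\tau,L}-t^{**}_{\tau,L}|$. For every process over $A_n\times A_m$, we have $\sum_{\tau\le L<N}\delta_L=O(\log N)$, with a constant depending only on $n,m,\tau$. If $\bX$ is stationary, then $\delta_L\to0$.
\end{proposition}

\textit{Proof.}
For the first difference, split the lengths into residue classes modulo $\tau$. Sampling a history along one class gives a history, and the keys of Lemma \ref{lem2} for length $N+\tau$ remain keys. Lemma \ref{lem1} bounds the sum over each class by $O(\log N)$.

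The proof of Theorem \ref{thm2}(i) also applies along each class, with a filtration that reveals blocks of $\tau$ letters of $\bX$ and of $\bY$ alternately. If $\bX$ is stationary, applying (R3) at $\tau$ successive times replaces (\ref{eq:tail}) by
\[
\Pr\bigl(-\log p(R^{L+\tau}\mid R^L,S^L)>u\bigr)\le\frac{\tau n}{g}+g^\tau2^{-u}.
\]
The choice $g=\lceil2^{u/(\tau+1)}\rceil$ gives uniform integrability, and $t_{\tau,L}-t^*_{\tau,L}\to0$ follows as before.

For the second difference, $\Pi_L$ is a function of $R^{L+\tau}$, so
\[
0\le t^*_{\tau,L}-t^{**}_{\tau,L}\le H(R^{L+\tau}\mid R^L,\Pi_L).
\]
The pair $(R^L,\Pi_L)$ leaves open at most the $\tau^2$ comparisons between the first $\tau$ and the last $\tau$ positions. Let $q_L$ be the probability that one of $L+1,\dots,L+\tau$ is the time of a first occurrence in the sequence $X_{\tau+1},X_{\tau+2},\dots$. Then $\sum_Lq_L\le n\tau$.

Outside this event, (R3) shows that each $i\in\{L+1,\dots,L+\tau\}$ has the same immediate predecessor in the sorted orders of $\tau+1,\dots,i$ and of $1,\dots,i$. We read these predecessors from $\Pi_L$ and recover $R^{L+\tau}$ from $R^L$ by successive insertions. Thus
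\[
H(R^{L+\tau}\mid R^L,\Pi_L)\le h_2(q_L)+\tau^2q_L .
\]
The right-hand side tends to zero. Its sum over $L<N$ is $O(\log N)$, because $h_2(q)\le q\log N+\log\frac{N}{N-1}$.
\eop

\section{\label{sec5}Concluding Remarks}
Over finite alphabets, the asymptotic agreement between the time averages of the transfer entropy and the symbolic transfer entropy needs no probabilistic hypothesis. The total error is controlled by the first occurrence times of the letters, and its worst case is given by Theorem \ref{thm1}. The two kinds of error behave differently. The loss depends on both alphabets, and at a single length it tends to zero for every process. The worst spurious total depends only on the alphabet of the target, but the spurious part at single lengths can be unbounded when the target is not stationary.

Proposition \ref{pro1} shows that restricting to stationary ergodic Markov processes does not lower the coefficient $n-1$. We have not determined whether stationarity lowers the coefficient $n+m-3$, since our extremal process for the loss is not stationary. Our results concern the exact distributions of words and patterns, and do not address estimation from a finite sample.

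\end{document}
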